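\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Global Convergence of Online E-COACH\\ Under a Trainer Who Changes Feedback Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A person who trains an agent may change the way they give feedback as the agent learns. Shah et al.\ (2021) introduced E-COACH and argued that it reaches a stationary point under any one of three fixed schemes: reward, policy, and advantage feedback. We let the trainer choose a new feedback function in every episode, in response to the agent. We prove that tabular softmax E-COACH, with online updates and any constant learning rate, converges almost surely to the global optimum in every finite discounted MDP, with logarithmic pathwise regret, provided that the limiting feedback functions agree on which one-state changes of a policy help, hurt, or make no difference. This covers each of the three schemes, and arbitrary switching between reward and advantage feedback. Arbitrary switching among all three is also safe when the optimal policy is unique and acyclic. A three-state example shows that it is not safe in general, at any learning rate.
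\end{abstract}

\section{Introduction}

This paper concerns E-COACH (Algorithm~\ref{alg}), the episodic variant of COACH \cite{coach} proposed by Shah, Halpern, Asadi and Littman \cite{shah}. They considered three things a trainer might report after an action: 1) its one-step \textbf{reward}; 2) whether it matches a target \textbf{policy}; 3) its \textbf{advantage} over the agent's recent behavior. For each scheme, held fixed throughout training, they identified the expected update with a policy gradient and inferred convergence to a local optimum or saddle point. Their calculation treats the policy as constant during an episode.

\begin{algorithm}[h]
\caption{E-COACH $\langle \pi_\theta,\gamma,\alpha\rangle$}\label{alg}
\begin{algorithmic}
\FOR{episode $k=1,2,\ldots$}
\STATE draw $s_0\sim\mu$ and set $e\gets0$
\FOR{$0\le t<L_k$}
\STATE draw $a_t\sim\pi_\theta(s_t,\cdot)$; receive $s_{t+1}$ and feedback $y_t$
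\STATE $e\gets e+\nabla_\theta\log\pi_\theta(s_t,a_t)$
\STATE $\theta\gets\theta+\alpha\gamma^t y_t\,e$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The closest later result is that of Robertson et al.\ \cite{robertson}: REINFORCE with any constant learning rate converges to the global optimum of a finite-horizon MDP with a fixed reward function. Our setting adds three difficulties. States can recur, so there is no last stage from which to argue backward. The policy moves during an episode, so the update is a biased gradient estimate. Finally, when the trainer keeps changing the feedback, there is no fixed objective to ascend.

We prove three results for the online algorithm, each valid for every $\alpha>0$.
\begin{enumerate}
\item E-COACH converges to the global optimum under every \emph{coherent} trainer (Theorem~\ref{thm:main}). Coherence constrains only the signs of advantages, and only in the limit. Ties are allowed and exploring starts are not needed. The regret over $K$ episodes is almost surely $O(\log K)$, and this order cannot be improved. The three schemes are special cases (Theorem~\ref{thm:schemes}).
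\item If the optimal policy is unique and acyclic, the trainer may switch among all three schemes at will (Theorem~\ref{thm:acyclic}).
\item Without acyclicity, a trainer who switches between two truthful schemes can make E-COACH converge to a wrong policy (Theorem~\ref{thm:trap}).
\end{enumerate}

\section{Background}

An MDP has $n$ states, action sets $\cA(s)$ of size at most $m$, transitions $T$, a reward $R$, a discount $\gamma\in(0,1)$, and a start distribution $\mu$, which may be a point mass. We delete states that no policy can reach. Termination is modeled by an absorbing state with one action. For a function $g$ on state--action pairs we write $g(s,B)=\sum_{a\in B}g(s,a)$.

For any reward function $f$, let $V_f^\pi$, $Q_f^\pi$ and $A_f^\pi=Q_f^\pi-V_f^\pi$ be the usual value and advantage functions. They are linear in $f$. The letter $\sigma$ denotes a deterministic policy. Such a policy maximizes the value at all states if and only if $A_f^\sigma\le0$, and minimizes it if and only if $A^\sigma_f\ge0$; policies of both kinds exist \cite{puterman}. If $\sigma$ is optimal, the optimal actions are the zeros of $A_f^\sigma$. Telescoping gives the performance difference identity \cite{kakade}: from any state $s_0$, and for any history-dependent choice of actions,
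\begin{equation}\label{eq:pd}
\E\sum_{t\ge0}\gamma^tf(s_t,a_t)=V_f^\sigma(s_0)+\E\sum_{t\ge0}\gamma^tA_f^\sigma(s_t,a_t).
\end{equation}

\paragraph{The agent.} We use $\pi_\theta(s,a)\propto e^{\theta(s,a)}$. Let $\theta_k$ and $\pi_k$ be the parameter and policy at the start of episode $k$. The initial parameter is arbitrary, and without loss of generality each of its rows sums to zero. The episode lengths $L_k\in\{1,2,\ldots,\infty\}$ are deterministic and tend to infinity; the pseudocode of \cite{shah} is the case $L_k=\infty$. The regret is
\[
\Reg_f(K)=\sum_{k\le K}\sum_s\mu(s)\bigl(V_f^*(s)-V_f^{\pi_k}(s)\bigr).
\]

\paragraph{The trainer.} Before episode $k$, using the whole past and any private randomness, the trainer chooses a function $f_{k,x}$ for each possible start state $x$. The episode uses $f=f_{k,s_0}$. Given everything up to and including $a_t$, the next state has law $T(\cdot\mid s_t,a_t)$ and the feedback $y_t$ has mean $f(s_t,a_t)$. We assume $|y_t|\le M$ and $|f_{k,x}|\le M$.

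Let $\cL$ be the set of limits of sequences $f_{k_j,x_j}$ with $k_j\to\infty$. It is random, nonempty and compact, and the distance from $f_{k,x}$ to $\cL$ tends to zero.

\paragraph{Probability.} Let $\cF_k$ contain everything before episode $k$, including the functions $f_{k,x}$. We write $\E_k$ and $\PP_k$ for conditioning on $\cF_k$. Constants $C$ may change from line to line and depend only on the MDP, $\alpha$ and $M$.

Suppose $Y_k$ is $\cF_{k+1}$-measurable, $|Y_k|\le C$, and $\E_k|Y_k|\le Cr_k$ with $r_k$ being $\cF_k$-measurable. For every $\delta>0$ there is $\zeta>0$ such that, for all $\omega>0$,
\begin{equation}\label{eq:mart}
\PP_k\Bigl(\exists i\ge k:\ \Bigl|\sum_{j=k}^i(Y_j-\E_jY_j)\Bigr|>\omega+\delta\sum_{j=k}^ir_j\Bigr)\le2e^{-\zeta\omega}.
\end{equation}
Indeed, for small $\zeta$ we have $\E_je^{\pm\zeta(Y_j-\E_jY_j)}\le e^{\zeta^2C^2r_j}\le e^{\zeta\delta r_j}$, and the maximal inequality for nonnegative supermartingales applies. Thus the centered sums are almost surely at most $\delta\sum r_j+O(1)$ in absolute value. For $Y_k\ge0$, taking $r_k=\E_kY_k$ gives the conditional Borel--Cantelli lemma: almost surely, $\sum Y_k<\infty$ if and only if $\sum\E_kY_k<\infty$.

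\section{E-COACH Under Arbitrary Feedback}

The lemmas in this section hold for every trainer. Throughout, $B$ is a nonempty proper subset of $\cA(s)$.

\subsection{The Update Over One Episode}

Fix an episode $k$, and let $p_t$ be the policy in use at step $t$. Extend the episode past $L_k$ by fictitious steps with $y_t=0$. Put $G_t=\sum_{j\ge0}\gamma^jy_{t+j}$ and $h_k=\theta_{k+1}-\theta_k$. Exchanging two sums, as in \cite{shah}, gives
\begin{equation}\label{eq:update}
h_k(s,a)=\alpha\sum_{t\ge0}\gamma^t\one\{s_t=s\}\bigl(\one\{a_t=a\}-p_t(s,a)\bigr)G_t.
\end{equation}
Each row of $h_k$ sums to zero. The trace used at step $t$ has entries of size at most $t+1$. Hence no parameter moves by more than $D=\alpha M/(1-\gamma)^2$ during the episode, and with $\Lambda=e^{2D}$,
\begin{equation}\label{eq:ratio}
\Lambda^{-1}\pi_k\le p_t\le\Lambda\pi_k,\qquad \pi_{k+1}\le\Lambda\pi_k .
\end{equation}

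Give a path $z_0,b_0,\ldots,b_{j-1},z_j$ the weight $\mu(z_0)\prod_{i<j}\pi_k(z_i,b_i)T(z_{i+1}\mid z_i,b_i)$. Let $w_k(s)\le1$ be the largest weight of a path ending at $s$. It is attained by a path with distinct states. Set
\[
w_k(U)=\sum_{s\in U}w_k(s),\qquad u_k(s,B)=w_k(s)\,\pi_k(s,B)\bigl(1-\pi_k(s,B)\bigr).
\]

\begin{lemma}\label{lem:visit}
We have
\[
\PP_k(s_t=s\text{ for some }t<n)\ge\Lambda^{-n}w_k(s),\qquad \PP_k(s_t=s)\le C(t+1)^nw_k(s).
\]
The second bound also holds for a trajectory of the fixed policy $\pi_k$. Moreover, $\E_k|h_k(s,B)|\le Cu_k(s,B)$.
\end{lemma}

\begin{proof}
For the first bound, follow a maximizing path and use \eqref{eq:ratio}. For the second, erase the loops from a trajectory with $s_t=s$. This leaves a path with distinct states from $s_0$ to $s$, whose steps were taken at increasing times before $t$. There are at most $C$ such paths and $(t+1)^n$ choices of times. By successive conditioning, each choice has probability at most $\Lambda^nw_k(s)$.

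These bounds and \eqref{eq:ratio} give a constant $c_0>0$ with
\begin{equation}\label{eq:mass}
c_0u_k(s,B)\le\alpha\sum_t\gamma^t\E_k\bigl[\one\{s_t=s\}p_t(s,B)(1-p_t(s,B))\bigr]\le Cu_k(s,B).
\end{equation}
In \eqref{eq:update}, $G_t$ is bounded and $|\one\{a_t\in B\}-p_t(s,B)|$ has conditional mean $2p_t(s,B)(1-p_t(s,B))$. The last claim follows.
\end{proof}

The next lemma says that the update, although biased, has the expected sign when the policy is nearly equivalent to a deterministic one. Exceptional states cost only as much as they are visited.

\begin{lemma}\label{lem:drift}
For every $\Delta>0$ there are $c,\eps>0$ and $k_0$ such that the following statements hold for $k\ge k_0$ and every $\sigma$. Hypotheses on $f$ are required for all the functions $f_{k,x}$.
\begin{enumerate}
\item[(a)] Let $U$ be a set of states. Suppose $A_f^\sigma(s,a)-A_f^\sigma(s,b)\ge\Delta$ for all $a\in B$ and $b\notin B$, and $\sum_a\pi_k(z,a)|A_f^\sigma(z,a)|\le\eps$ for all $z\notin U$. Then
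\[
\E_kh_k(s,B)\ge c\,u_k(s,B)-Cw_k(U).
\]
\item[(b)] Suppose $A_f^\sigma(z,a)\le-\Delta$ whenever $a\ne\sigma(z)$, and $\pi_k(z,\sigma(z))\ge1-\eps$ at every $z$ that $\sigma$ can reach from $s$ in one or more steps. Then $\E_kh_k(s,B)\ge c\,u_k(s,B)$ for $B=\{\sigma(s)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cH_t$ be the history up to $s_t$, and let $q_t(a)=\E[G_t\mid\cH_t,a_t=a]$. By \eqref{eq:update},
\begin{equation}\label{eq:drift}
\E_kh_k(s,B)=\alpha\sum_t\gamma^t\E_k\Bigl[\one\{s_t=s\}\sum_{a\in B,\,b\notin B}p_t(s,a)p_t(s,b)\bigl(q_t(a)-q_t(b)\bigr)\Bigr].
\end{equation}
By \eqref{eq:pd},
\begin{equation}\label{eq:q}
q_t(a)=V_f^\sigma(s_t)+A_f^\sigma(s_t,a)+\rho_t(a)+O\bigl(\gamma^{(L_k-t)_+}\bigr),
\end{equation}
where $\rho_t(a)=\sum_{j\ge1}\gamma^j\E[A_f^\sigma(s_{t+j},a_{t+j})\mid\cH_t,a_t=a]$. Write $u=u_k(s,B)$. The terms $A_f^\sigma(s_t,\cdot)$ contribute at least $c_0\Delta u$ to \eqref{eq:drift}, by \eqref{eq:mass}. The truncation error contributes at most $Cu\sum_t(t+1)^n\gamma^{\max(t,L_k)}$ in absolute value, and this sum tends to zero as $k\to\infty$.

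In case (a), \eqref{eq:ratio} gives
\[
|\rho_t(a)|\le C\eps+C\sum_{j\ge1}\gamma^j\PP(s_{t+j}\in U\mid\cH_t,a_t=a).
\]
So the terms $\rho_t$ contribute at most $C\eps u+C\sum_i i\gamma^i\PP_k(s_i\in U)\le C\eps u+Cw_k(U)$ in absolute value.

In case (b), $\rho_t(b)\le0$ for all $b$. After playing $\sigma(s)$, the agent deviates from $\sigma$ within $j$ steps with probability at most $j\Lambda\eps$. Hence $\rho_t(\sigma(s))\ge-C\eps$, and these terms contribute at least $-C\eps u$.

In both cases take $c=c_0\Delta/2$, with $\eps$ small and $k_0$ large.
\end{proof}

\subsection{A Potential in Place of an Objective Function}

Lemma~\ref{lem:drift} controls the sum of the parameters in $B$, whereas we need to control the probability of $B$. With large steps, the curvature of $\log\pi(s,B)$ can outweigh the drift. We therefore build a substitute that is almost linear on the scale of one update.

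Fix $s$, $B$ and an integer $W\ge1$. Let $\varphi(v)=\int_0^{v_+}\min(1,t/W)\,dt$, so that $v-W/2\le\varphi(v)\le v_+$. For $\vartheta\in\mathbb R^{\cA(s)}$, define a level $\ell=\ell(\vartheta)$ and a potential $F$ by
\[
\sum_{a\in B}\varphi(\vartheta_a-\ell)=2mW,\qquad F(\vartheta)=\sum_{a\in\cA(s)}\varphi(\vartheta_a-\ell).
\]
The level is unique, because the first sum is strictly decreasing in $\ell$ wherever it is positive. Adding a constant to $\vartheta$ does not change $F$, so we also regard $F$ as a function of $\pi=\mathrm{softmax}(\vartheta)$.

\begin{lemma}\label{lem:pot}
(a) $F$ is $2m$-Lipschitz in $\|\vartheta\|_\infty$, and $F\ge\max\{2,\log(1/(m\pi(B)))\}$. The function $1/F$ extends continuously to the closed simplex, where it vanishes exactly when $\pi(B)=0$.

(b) Let $J=\{a:\pi(a)\le e^{2D-W}\pi(B)\}$. There is $\kappa=\kappa(\vartheta)\in[1,m]$ such that, whenever $\sum_ah_a=0$ and $\|h\|_\infty\le D$,
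\[
|F(\vartheta+h)-F(\vartheta)+\kappa\,h(B)|\le\frac{4m^2D}{W}|h(B)|+(m+1)\sum_{a\in J}|h_a|.
\]
\end{lemma}

\begin{proof}
Let $\vartheta_B=\max_{a\in B}\vartheta_a$. The definition of $\ell$ gives $2W\le\vartheta_B-\ell\le(2m+1)W$. The level is monotone in $\vartheta$ and commutes with adding constants, so it is $1$-Lipschitz. Hence $F$ is $2m$-Lipschitz. Clearly $F\ge2mW$, and
\[
F\ge\max_a\vartheta_a-\ell-W/2\ge\max_a\vartheta_a-\vartheta_B\ge\log\bigl(1/(m\pi(B))\bigr).
\]
Coordinates below $\vartheta_B-(2m+1)W$ can be raised to that value without changing $F$. So $F$ has a finite continuous extension to $\{\pi(B)>0\}$. It tends to infinity as $\pi(B)\to0$, which proves (a).

For (b), put $g_a=\varphi'(\vartheta_a-\ell)\in[0,1]$. Then $g(B)\ge1$, so $\kappa=g(\cA(s))/g(B)$ lies in $[1,m]$. By the implicit function theorem $F$ is continuously differentiable, and its derivative in direction $h$ is
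\[
\sum_ag_ah_a-\kappa\sum_{a\in B}g_ah_a .
\]
If $a\notin J$, then $\vartheta_a>\vartheta_B+2D-W\ge\ell+W+2D$. So $g_a=1$ on the whole segment from $\vartheta$ to $\vartheta+h$. Since $\sum_ah_a=0$, the derivative at each point of the segment is within $(m+1)\sum_{a\in J}|h_a|$ of $-\kappa h(B)$, with $\kappa$ evaluated at that point. Along the segment each $g_a$ moves by at most $2D/W$, so $\kappa$ moves by at most $4m^2D/W$. Integrating proves (b).
\end{proof}

For given $(s,B,W)$, write
\[
F_k=F(\theta_k(s,\cdot)),\qquad X_k=F_{k+1}-F_k,\qquad r_k=w_k(s)\pi_k(s,B).
\]
Lemmas~\ref{lem:visit} and~\ref{lem:pot} give an $\cF_k$-measurable $\kappa_k\in[1,m]$ such that
\begin{equation}\label{eq:X}
|X_k|\le C,\qquad\E_k|X_k|\le Cr_k,\qquad|\E_kX_k+\kappa_k\E_kh_k(s,B)|\le C_1r_k/W .
\end{equation}
The constants $C$ and $C_1$ do not depend on $W$.

\subsection{Learning at a Single State}

\begin{lemma}\label{lem:explore}
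Almost surely, $\sum_kw_k(s)\pi_k(s,a)=\infty$ for all $s$ and $a$, and $\|\theta_k\|_\infty=O(\log k)$.
\end{lemma}

\begin{proof}
Suppose $\sum_kw_k(s)=\infty$ but $\sum_kw_k(s)\pi_k(s,a)<\infty$. Take $B=\{a\}$ and $W=1$. By \eqref{eq:X} and Borel--Cantelli, $\sum|X_k|<\infty$. So $F_k$ is bounded, and $\pi_k(s,a)$ is bounded away from zero, a contradiction. Since $w_k(s)\ge\mu(s)$ and $w_k(s')\ge w_k(s)\pi_k(s,a)T(s'\mid s,a)$, the first claim follows by induction along paths.

Rows of $\theta_k$ sum to zero, so $\theta_k(s,a)<-2\log k$ implies $\pi_k(s,a)\le k^{-2}$. By Lemma~\ref{lem:visit}, the total movement of $\theta(s,a)$ during such episodes has finite expectation. Any other single episode moves it by at most $D$. Hence $\theta_k(s,a)\ge-2\log k-O(1)$ almost surely. The zero row sums give the upper bound.
\end{proof}

Next we show that an unlikely set of actions with downward drift has a good chance of remaining unlikely.

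\begin{lemma}\label{lem:calm}
For each $c>0$ there are events ``$k$ is calm'', each of $\PP_k$-probability at least $1/2$, with the following properties.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1/2]$ there is $\delta>0$ such that, for all calm $k$, all $i\ge k$ and all $(s,B)$,
\[
\pi_k(s,B)\le\delta\ \text{ and }\ \sum_{j=k}^{i-1}\bigl(\E_jh_j(s,B)+c\,u_j(s,B)\bigr)_+\le1
\quad\Longrightarrow\quad\pi_i(s,B)\le\eta .
\]
\item[(b)] Almost surely, every accumulation point of $(\pi_k)$ is a limit along calm episodes.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $W\ge4C_1/c$. Call $k$ calm if, for all $(s,B)$ and all $i\ge k$,
\[
\sum_{j=k}^i(X_j-\E_jX_j)\ge-\omega-\frac c4\sum_{j=k}^ir_j .
\]
By \eqref{eq:mart}, this has $\PP_k$-probability at least $1/2$ for a large constant $\omega$.

Choose $\delta\le\eta$ with $\log(1/(m\delta))>\omega+m+\max\{F(\pi):\pi(B)\ge\eta\}$ for all $(s,B)$. We prove (a) by induction on $i$. Denote the positive parts in (a) by $d_j$. For $k\le j<i$ we have $\pi_j(s,B)\le1/2$, so $u_j\ge r_j/2$, and \eqref{eq:X} gives $\E_jX_j\ge cr_j/4-md_j$. Therefore $F_i\ge F_k-\omega-m$, which forces $\pi_i(s,B)<\eta$.

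For (b), take $O$ in a countable base of the policy space and an integer $l$. Let $E$ be the event that some calm $k\ge l$ has $\pi_k\in O$. Then $\PP_k(E)\ge1/2$ whenever $k\ge l$ and $\pi_k\in O$. By L\'evy's zero--one law, $\PP_k(E)\to\one_E$ almost surely. So $E$ occurs almost surely when $O$ is visited infinitely often.
\end{proof}

\begin{lemma}\label{lem:single}
Almost surely, the following hold.
\begin{enumerate}
\item[(a)] If $\E_kh_k(s,B)\ge c\,u_k(s,B)$ for some $c>0$ and all large $k$, then $\pi_k(s,B)\to1$.
\item[(b)] Let $f$ be a reward function. If at every state with an $f$-suboptimal action the hypothesis of (a) holds for some set $B$ of $f$-optimal actions, then $\Reg_f(K)=O(\log K)$.
\item[(c)] If some possible start state has an $f$-suboptimal action, then $\liminf_K\Reg_f(K)/\log K>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may take $c$ rational. Suppose $1-\pi_k(s,B)\ge\eta>0$ for all large $k$. For $W\ge2C_1/(c\eta)$, \eqref{eq:X} gives $\E_kX_k\le-c\eta r_k/2$ for large $k$. As $\sum r_k=\infty$, \eqref{eq:mart} gives $F_k\to-\infty$, which is impossible. So some accumulation point gives $B$ probability one. Apply Lemma~\ref{lem:calm} to the complement of $B$, whose update is $-h_k(s,B)$. It follows that $\pi_k(s,B)\to1$.

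(b) Applying \eqref{eq:mart} to $h_k(s,B)$ gives $\theta_{K+1}(s,B)\ge\frac c2\sum_{k\le K}u_k(s,B)-O(1)$. By (a) and Lemma~\ref{lem:explore},
\[
\sum_{k\le K}w_k(s)\bigl(1-\pi_k(s,B)\bigr)=O(\log K).
\]
By \eqref{eq:pd} with $\sigma$ optimal, and Lemma~\ref{lem:visit}, the regret is at most a constant times the total of these sums over the states in question.

(c) Let $b$ be suboptimal at the start state $s$, and put $S_k=\sum_{j<k}\pi_j(s,b)$. With $B=\{b\}$ and $W=1$, \eqref{eq:mart} and \eqref{eq:X} give $F_k\le CS_k+O(1)$. By Lemma~\ref{lem:pot}(a), $e^{CS_k}\pi_k(s,b)$ is bounded away from zero. So $e^{CS_k}$ grows at least linearly. By \eqref{eq:pd}, the regret is at least a positive multiple of $S_{K+1}$.
\end{proof}

\subsection{Favorable Episodes}

When the policy mixes actions of different values, we do not know the sign of the drift. In its place we exhibit an event on which improving actions gain ground. If returns are high, the agent plays an improving action and is praised. If they are low, it plays a neutral action and is criticized. Either outcome lowers the potential.

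\begin{lemma}\label{lem:push}
For every $\eta\in(0,1]$ there is $W$ such that, for all $\Delta,\eta'>0$, there are $c',\eps>0$ and $k_0$ with the following property. Let $k\ge k_0$, let $Z(z)\subseteq\cA(z)$ for each state $z$, and let $B\subseteq\cA(s)\setminus Z(s)$. Suppose $\pi_k(s,B)\ge\eta'$ and $\pi_k(z,Z(z))\ge\eta$ for all $z$. Suppose also that, for some $\sigma$, every $f=f_{k,x}$ satisfies
\[
A_f^\sigma(s,a)\ge\Delta\quad(a\in B),\qquad|A_f^\sigma(z,a)|\le\eps\quad(\text{all }z,\ a\in Z(z)).
\]
Then the potential for $(s,B,W)$ satisfies $\PP_k(X_k\le-c')\ge c'w_k(s)$.
\end{lemma}

\begin{proof}
Choose $W$ with $4m^2D/W\le1/4$ and $m(m+1)\Lambda e^{2D-W}\le\eta/(4\Lambda)$. Let $\eps=(1-\gamma)\Delta/16$. Let $H$ be a large integer, fixed below, and choose $k_0$ so that $L_k\ge n+2H$ for $k\ge k_0$.

Let $a^+$ be a most probable action in $B$, and $a^0(z)$ a most probable action in $Z(z)$, under $\pi_k$. Their probabilities are at least $\pi_k(s,B)/m$ and $\eta/m$. In particular, neither $a^+$ nor $a^0(s)$ lies in the set $J$ of Lemma~\ref{lem:pot}.

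Put $v=V_f^\sigma$ and $\xi_t=y_t+\gamma v(s_{t+1})-v(s_t)$. For $t<L_k$, the bounded variable $\xi_t$ has mean $A_f^\sigma(s_t,a_t)$ given $\cH_t$ and $a_t$. Telescoping gives
\begin{equation}\label{eq:tele}
G_t=v(s_t)+\sum_{j<H}\gamma^j\xi_{t+j}+O(\gamma^H).
\end{equation}
Let $\tau$ be the first visit to $s$. Consider the event that $\tau<n$ and that the following holds for $\tau\le t<\tau+2H$.
\begin{itemize}
\item If $v(s)\ge-\Delta/2$, the agent plays $a^+$ at $s$ and $a^0(z)$ at $z\ne s$, and $\xi_t\ge A_f^\sigma(s_t,a_t)-\eps$.
\item If $v(s)<-\Delta/2$, the agent plays $a^0(z)$ at every $z$, and $\xi_t\le A_f^\sigma(s_t,a_t)+\eps$.
\end{itemize}
Any variable with $|\xi|\le C$ satisfies $\PP(\xi\ge\E\xi-\eps)\ge\eps/(2C+\eps)$, and likewise for $-\xi$. By \eqref{eq:ratio} and Lemma~\ref{lem:visit}, the event therefore has probability at least $c_1w_k(s)$, where $c_1>0$ depends on $H,\eta,\eta',\eps$ but not on $k$.

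Work on this event, and take $H$ so large that the error in \eqref{eq:tele} is at most $\Delta/8$. At every visit to $s$ during $[\tau,\tau+H)$, we have $G_t\ge\Delta/4$ in the first case and $G_t\le-\Delta/4$ in the second. Let $h'$ be the part of $h_k(s,\cdot)$ contributed by these visits in \eqref{eq:update}. It sums to zero and $\|h'\|_\infty\le D$. Let $\Gamma$ be the sum of $\alpha\gamma^t|G_t|$ over these visits, so that $\Gamma\ge\alpha\gamma^n\Delta/4$.

A visit adds $\alpha\gamma^t|G_t|(1-p_t(s,B))$ to $h'(B)$ in the first case, and $\alpha\gamma^t|G_t|p_t(s,B)$ in the second. Since $1-\pi_k(s,B)\ge\eta$, and no action of $J$ is played at these visits, both cases give
\[
h'(B)\ge\Gamma\eta\,\pi_k(s,B)/\Lambda,\qquad|h'_a|\le\Gamma\Lambda e^{2D-W}\pi_k(s,B)\quad(a\in J).
\]
By Lemma~\ref{lem:pot}(b) and the choice of $W$, adding $h'$ lowers $F$ by at least
\[
\Gamma\eta\,\pi_k(s,B)/(2\Lambda)\ge c_2:=\alpha\gamma^n\Delta\eta\eta'/(8\Lambda).
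\]
The rest of $h_k(s,\cdot)$ is $O(\gamma^H)$. As $c_2$ does not depend on $H$, we can fix $H$ so that the rest changes $F$ by at most $c_2/2$. Take $c'=\min(c_1,c_2/2)$.
\end{proof}

\section{E-COACH Under Coherent Feedback}

We prove convergence under a general condition on the trainer, and then check it for the three schemes.

\subsection{A General Condition on the Trainer}

Call a set of feedback functions \emph{coherent} if, for every deterministic $\sigma$ and every $(s,a)$, the sign of $A_f^\sigma(s,a)$, taken in $\{-,0,+\}$, is the same for all $f$ in the set. In words, the functions agree on whether changing one action of a policy helps, hurts, or makes no difference. They need not agree on the amount. They have the same optimal actions, which we denote by $\cA^*(s)$.

\begin{theorem}\label{thm:main}
For every finite discounted MDP, every trainer and every $\alpha>0$, the following holds almost surely. If $\cL$ is coherent, then
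\[
\pi_k(s,\cA^*(s))\to1\quad\text{for every state }s,
\]
and $\Reg_f(K)=O(\log K)$ for every reward function $f$ under which all the actions in the sets $\cA^*(s)$ are optimal.
\end{theorem}

By Lemma~\ref{lem:single}(c), the regret is $\Theta(\log K)$ whenever some start state has a suboptimal action.

\begin{proof}
We argue on one sample path. The almost sure statements used below are indexed by finite sets and by rational parameters, so they hold simultaneously outside one null set. We may therefore choose these parameters in terms of the path.

\emph{Step 1: a reference policy.} Let $\Omega$ be the compact set of accumulation points of $(\pi_k)$, and fix $f^\circ\in\cL$. For each $\sigma$, let $\Omega_\sigma$ be the compact set of those $\pi\in\Omega$ that use only actions with $A_{f^\circ}^\sigma\ge0$. Every $\pi\in\Omega$ belongs to $\Omega_{\sigma'}$, where $\sigma'$ is a \emph{worst} policy for $f^\circ$ in the MDP restricted to the support of $\pi$.

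Among the policies $\sigma$ with $\Omega_\sigma\ne\emptyset$, fix one that maximizes $\sum_sV_{f^\circ}^\sigma(s)$. Split $\cA(s)$ into the sets $N(s)$, $Z(s)$ and $P(s)$ on which $A^\sigma_{f^\circ}(s,\cdot)$ is negative, zero and positive. Note that $\sigma(s)\in Z(s)$.

Every $\pi\in\Omega_\sigma$ has $\pi(s,Z(s))>0$ at every state. Otherwise, \eqref{eq:pd} would show that the worst policy $\sigma'$ in the support of $\pi$ satisfies $V_{f^\circ}^{\sigma'}\ge V_{f^\circ}^\sigma$, strictly at $s$, contrary to the choice of $\sigma$. By compactness, there is $\eta>0$ with $\pi(s,Z(s))\ge2\eta$ for all $s$ and all $\pi\in\Omega_\sigma$.

By coherence and compactness of $\cL$, there is $\Delta>0$ such that, for every $\eps>0$ and all large $k$, each $f=f_{k,x}$ satisfies
\begin{equation}\label{eq:signs}
A_f^\sigma\le-2\Delta\text{ on }N,\qquad|A_f^\sigma|\le\eps\text{ on }Z,\qquad A_f^\sigma\ge2\Delta\text{ on }P.
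\end{equation}

\emph{Step 2: an extreme accumulation point.} List the states with $P(s)\ne\emptyset$ as $s^1,\ldots,s^d$, where possibly $d=0$. Take $W=W(\eta)$ from Lemma~\ref{lem:push}. Let $\psi_i(\pi)$ be $1/F$ for the potential of $(s^i,P(s^i),W)$. The map $\psi=(\psi_1,\ldots,\psi_d)$ is continuous. Choose $\bar\pi\in\Omega_\sigma$ that maximizes it lexicographically, and put
\[
\bar\psi=\psi(\bar\pi),\qquad U=\{s^i:\bar\psi_i>0\}.
\]
For $\nu=1,2,\ldots$, choose nested open intervals $I_{i,\nu}\ni\bar\psi_i$ with rational endpoints and length below $1/\nu$. Define open neighborhoods of $\bar\pi$ by
\[
O_\nu=\{\pi:\ \pi(s,N(s))<1/\nu\text{ for all }s,\ \ \psi_i(\pi)\in I_{i,\nu}\text{ for all }i\}.
\]
These sets come from a fixed countable family.

There are $\nu_0$ and $\eta'>0$ such that $k\ge\nu_0$ and $\pi_k\in O_{\nu_0}$ imply
\begin{equation}\label{eq:lower}
\pi_k(s,Z(s))\ge\eta\text{ for all }s,\qquad\pi_k(s,P(s))\ge\eta'\text{ for }s\in U.
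\end{equation}
If the first bound failed for every $\nu_0$, we would obtain a point of $\Omega_\sigma$ violating Step 1. The second follows from Lemma~\ref{lem:pot}(a). The same lemma gives
\begin{equation}\label{eq:flat}
\sup_{\pi\in O_\nu}\bigl(1-\pi(s,Z(s))\bigr)\to0\quad\text{as }\nu\to\infty,\text{ for }s\notin U.
\end{equation}

Call $s\in U$ \emph{active} if $\sum_k\one\{\pi_k\in O_\nu\}w_k(s)=\infty$ for every $\nu$. If $s\in U$ is not active, Lemma~\ref{lem:visit} and Borel--Cantelli show that, for large $\nu$,
\begin{equation}\label{eq:frozen}
\sum_k\one\{\pi_k\in O_\nu\}\,\|h_k(s,\cdot)\|_\infty<\infty .
\end{equation}

\emph{Step 3: no state is active.} Otherwise, let $s^j$ be the active state of least index. By \eqref{eq:signs} and \eqref{eq:lower}, Lemma~\ref{lem:push} applies to $(s^j,P(s^j))$ at all large $k$ with $\pi_k\in O_{\nu_0}$, with a single constant $c'$. For $\nu\ge\nu_0$, apply Borel--Cantelli to the events that $\pi_k\in O_\nu$, the hypotheses of that lemma hold, and $X_k\le-c'$. Since $s^j$ is active, infinitely many of them occur.

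So we can choose $k_\nu\to\infty$ with $\pi_{k_\nu}\in O_\nu$ and $X_{k_\nu}\le-c'$. Let $\pi'$ be an accumulation point of $\pi_{k_\nu+1}$. By \eqref{eq:ratio}, $\pi'\in\Omega_\sigma$. For $i<j$, either $\bar\psi_i=0\le\psi_i(\pi')$, or $s^i$ is an inactive member of $U$ and \eqref{eq:frozen} gives $\psi_i(\pi')=\bar\psi_i$. Finally, $1/\psi_j(\pi')\le1/\bar\psi_j-c'$. Thus $\psi(\pi')$ exceeds $\bar\psi$ lexicographically, a contradiction.

\emph{Step 4: the policy eventually stays in $O_\nu$.} Fix a large $\nu\ge\nu_0$. By Step 3, \eqref{eq:frozen} holds for all $s\in U$, and
\begin{equation}\label{eq:rare}
\sum_k\one\{\pi_k\in O_\nu\}\,w_k(U)<\infty .
\end{equation}
By \eqref{eq:signs} and \eqref{eq:flat}, Lemma~\ref{lem:drift}(a) applies at all large $k$ with $\pi_k\in O_\nu$. It gives
\begin{equation}\label{eq:both}
\E_kh_k(s,B)\ge c\,u_k(s,B)-Cw_k(U)\qquad\text{for }B=P(s)\text{ and }B=Z(s)\cup P(s),
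\end{equation}
whenever these sets are nonempty and proper. In particular, $\E_kh_k(s,N(s))\le-c\,u_k(s,N(s))+Cw_k(U)$ when $N(s)\ne\emptyset$.

By Lemma~\ref{lem:calm}(b), there are calm episodes $k_l\to\infty$ with $\pi_{k_l}\in O_\nu$ and $\pi_{k_l}\to\bar\pi$. Suppose the policy is outside $O_\nu$ infinitely often. Let $i_l$ be the first episode after $k_l$ with $\pi_{i_l}\notin O_\nu$, and let $\pi'$ be an accumulation point of $\pi_{i_l}$. Since $O_\nu$ is open, $\pi'\notin O_\nu$.

By \eqref{eq:rare} and \eqref{eq:both}, the sum in Lemma~\ref{lem:calm}(a), taken for $N(s)$ over $[k_l,i_l)$, tends to zero. Hence $\pi_{i_l}(s,N(s))\to0$ for every $s$, and $\pi'\in\Omega_\sigma$. For $s^i\in U$, \eqref{eq:frozen} gives $\psi_i(\pi')=\bar\psi_i$. For the other indices, $\psi_i(\pi')\ge0=\bar\psi_i$. Maximality forces $\psi(\pi')=\bar\psi$. But then $\pi'\in O_\nu$, a contradiction.

\emph{Step 5: optimality.} We now know that $\pi_k\in O_\nu$ for all large $k$. So \eqref{eq:rare} says $\sum_kw_k(U)<\infty$, and Lemma~\ref{lem:explore} gives $U=\emptyset$. If some $P(s)$ were nonempty, \eqref{eq:both} and Lemma~\ref{lem:single}(a) would give $\pi_k(s,P(s))\to1$, contrary to \eqref{eq:lower}. Hence $\sigma$ is optimal and $Z(s)=\cA^*(s)$. Both conclusions follow from Lemma~\ref{lem:single} and \eqref{eq:both} with $B=Z(s)$.
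\end{proof}

\subsection{Reward, Policy, and Advantage Feedback}

Let $\pi^*$ be a deterministic optimal policy for $R$, and let $I(s,a)=\one\{a=\pi^*(s)\}$. A \emph{three-scheme trainer} uses functions
\[
f_{k,x}=\lambda_1R+\lambda_2A_R^{\tilde\pi}+\lambda_3I .
\]
The weights are nonnegative, and their sum stays in a fixed compact subset of $(0,\infty)$. The weights and the policy $\tilde\pi$ may depend on $k$, on $x$ and on the past. The choice $\tilde\pi=\pi_k$ is advantage feedback relative to the policy with which the agent begins the episode. An outdated or mistaken $\tilde\pi$ is also allowed. Call $\beta_{k,x}=\lambda_3/(\lambda_1+\lambda_2+\lambda_3)$ the \emph{policy share}.

\begin{theorem}\label{thm:schemes}
For every three-scheme trainer and every $\alpha>0$, the following holds almost surely. If the shares $\beta_{k,x}$ have a common limit $\beta$ as $k\to\infty$, then $V_R^{\pi_k}(s)\to V_R^*(s)$ at every state and $\Reg_R(K)=O(\log K)$. If $\beta>0$, then $\pi_k\to\pi^*$.
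\end{theorem}

\begin{proof}
Advantage feedback is a potential-based shaping of $R$ \cite{ng}: with $\Phi=V_R^{\tilde\pi}$,
\[
A_R^{\tilde\pi}(s,a)=R(s,a)+\gamma\sum_{s'}T(s'\mid s,a)\Phi(s')-\Phi(s).
\]
Such shaping subtracts $\Phi(s)$ from both $V^\sigma(s)$ and $Q^\sigma(s,a)$, so it leaves advantages unchanged. Every $f\in\cL$ therefore satisfies
\[
A_f^\sigma=\lambda_f\bigl((1-\beta)A_R^\sigma+\beta A_I^\sigma\bigr)\quad\text{for all }\sigma,
\]
with some $\lambda_f>0$. So $\cL$ is coherent. We have $A_R^{\pi^*}\le0$ and $A_I^{\pi^*}=I-1\le0$. Hence $\pi^*$ is optimal for $\cL$, and every action in $\cA^*(s)$ is optimal for $R$. If $\beta>0$, then $\cA^*(s)=\{\pi^*(s)\}$. Apply Theorem~\ref{thm:main} and \eqref{eq:pd}.
\end{proof}

The three pure schemes correspond to Theorems 1, 3 and 4 of \cite{shah}. For tabular softmax policies, their conclusions are thus strengthened to global optimality with a rate. The near-optimality assumption used there for policy feedback is no longer needed. The case $\beta=0$ allows arbitrary switching between reward and advantage feedback. Because feedback may be noisy, the theorem also covers a trainer who draws one of the three schemes independently at each step, with fixed probabilities.

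\section{E-COACH Under Unrestricted Switching}

Reward feedback and policy feedback share an optimal policy, but they can disagree about how to improve a poor one. We now ask what happens when the policy share does not settle.

\subsection{Acyclic Targets}

Call $\sigma$ \emph{acyclic} if a trajectory that follows $\sigma$ can never return to a state having more than one action. Other policies may have cycles. This covers every policy of a finite-horizon task with time included in the state. It also covers every policy that reaches an absorbing goal from all states of a deterministic gridworld.

\begin{theorem}\label{thm:acyclic}
For every trainer and every $\alpha>0$, the following holds almost surely. If an acyclic $\sigma$ is the unique optimal policy of every $f\in\cL$, then $\pi_k\to\sigma$, and $\Reg_f(K)=O(\log K)$ for every $f$ under which $\sigma$ is optimal.

In particular, if $R$ has a unique optimal policy and that policy is acyclic, these conclusions hold for every three-scheme trainer.
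\end{theorem}

\begin{proof}
By compactness of $\cL$, there is $\Delta>0$ such that, for large $k$, every $f=f_{k,x}$ has $A_f^\sigma(z,a)\le-\Delta$ for all $a\ne\sigma(z)$. Order the states with more than one action so that each comes after all the others that $\sigma$ can reach from it. Suppose $\pi_k(z,\sigma(z))\to1$ at the states preceding $s$. Then Lemma~\ref{lem:drift}(b) applies at $s$ for all large $k$, and Lemma~\ref{lem:single}(a) gives $\pi_k(s,\sigma(s))\to1$. Induction proves convergence, and Lemma~\ref{lem:single}(b) bounds the regret.

For a three-scheme trainer, $A_f^{\pi^*}=(\lambda_1+\lambda_2)A_R^{\pi^*}+\lambda_3(I-1)$. When $\pi^*$ is the unique optimal policy for $R$, this is uniformly negative at all actions other than those of $\pi^*$.
\end{proof}

\subsection{A Cyclic Target}

Consider states $1$, $2$ and an absorbing state $\bot$. Let $\gamma=3/4$, let $\mu$ be uniform on $\{1,2\}$, and take the deterministic transitions below.
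\begin{center}
\begin{tabular}{ccccc}
state & action & next state & $R$ & $I$\\\hline
$1$ & $a$ & $2$ & $1$ & $1$\\
$1$ & $b$ & $\bot$ & $0$ & $0$\\
$2$ & $a$ & $1$ & $1$ & $1$\\
$2$ & $b$ & $2$ & $1/2$ & $0$\\
$\bot$ & (only one) & $\bot$ & $0$ & $1$
\end{tabular}
\end{center}
Playing $a$ in both states is the unique optimal policy for both $R$ and $I$. By Theorem~\ref{thm:schemes}, either scheme alone teaches it almost surely.

\begin{theorem}\label{thm:trap}
Suppose the trainer gives noiseless policy feedback in episodes that start at $1$, and noiseless reward feedback in episodes that start at $2$. For every $\alpha>0$ and every initial parameter, with positive probability $\pi_k$ converges to the policy that plays $b$ in both states.
\end{theorem}

\begin{proof}
Let $\sigma$ be that policy. On the states $(1,2)$ we have $V_I^\sigma=(3,0)$ and $V_R^\sigma=(0,2)$. Therefore
\[
A_I^\sigma(1,a)=-2,\qquad A_R^\sigma(2,a)=-1 .
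\]
Suppose $\pi_k(1,a)\le\eps$ and $\pi_k(2,a)\le\eps$. Fix $s\in\{1,2\}$ and use \eqref{eq:drift} with $B=\{b\}$. On $\{s_0=s\}$, \eqref{eq:q} gives
\[
q_t(b)-q_t(a)\ge1-C\eps-C\gamma^{(L_k-t)_+}
\]
at every visit to $s$. The term $t=0$ has weight $\frac\alpha2\pi_k(s,a)\pi_k(s,b)$. Reaching $s$ from the other start state requires playing $a$, so $\PP_k(s_0\ne s,\ s_t=s)\le t\Lambda\eps$. Altogether,
\[
\E_kh_k(s,b)\ge\bigl(\alpha/2-C\eps-o(1)\bigr)\pi_k(s,a)\pi_k(s,b)\ge\tfrac\alpha4\,u_k(s,\{b\}),
\]
for a fixed small $\eps\le1/2$ and all $k$ beyond a deterministic $k_0$.

Apply Lemma~\ref{lem:calm} with $c=\alpha/4$, $\eta=\eps$ and $B=\{a\}$, obtaining $\delta$. Suppose $k\ge k_0$ is calm and $\pi_k(s,a)\le\delta$ at both states. By induction on $i$, we have $\pi_i(s,a)\le\eps$ at both states for all $i\ge k$. Lemma~\ref{lem:single}(a) then gives $\pi_i\to\sigma$. Since $k$ is calm with conditional probability at least $1/2$, it remains to reach such a policy with positive probability.

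Consider episodes that start alternately at $1$ and $2$, and in which the agent always follows $\sigma$. All returns are nonnegative, and $G_0\ge1/2$ once $L_k\ge2$. By \eqref{eq:update}, $\theta_k(s,b)-\theta_k(s,a)$ never decreases. It increases by at least $\alpha\pi_k(s,a)$ in each episode that starts at $s$ and has $L_k\ge2$. Hence $\pi_k(s,a)\to0$ along this sequence, and both probabilities are strictly below $\delta$ at some $k\ge k_0$.

The update over an episode is the uniform limit of its finite truncations, each of which is continuous in the starting parameter. So the same strict inequalities hold if the first $k-1$ episodes follow this pattern for a sufficiently large finite number of steps each. That event has positive probability.
\end{proof}

Thus a common, unique optimal policy does not suffice for convergence. Coherence in Theorem~\ref{thm:main} cannot be weakened to that condition, and acyclicity cannot be dropped from Theorem~\ref{thm:acyclic}.

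\section{Comparison With Other Results}

\subsection{Fixed Rewards}

Agarwal et al.\ \cite{agarwal} proved global convergence of softmax policy gradient with exact gradients, a small learning rate, and a start distribution of full support. For sampled updates in bandits, Mei et al.\ proved almost sure convergence with a small constant rate \cite{mei23}. They then allowed any constant rate, for distinct mean rewards, and obtained a pathwise logarithmic bound \cite{mei24}. Robertson et al.\ \cite{robertson} allowed ties, showed that every action is sampled infinitely often, and extended convergence to finite-horizon MDPs.

Theorem~\ref{thm:main} contains these almost sure convergence results for bounded rewards. Put the time in the state, multiply the reward at time $t$ by $\gamma^{-t}$, and give zero feedback after the horizon. No decision state is then revisited, so E-COACH coincides with REINFORCE, and $\cL$ is a single function. The theorem adds recurrent states, updates within episodes, adaptively changing feedback, and a regret bound in this generality.

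Several ingredients of Section 3 come from this line of work. These are the conserved sum of the parameters, the use of Borel--Cantelli to prove exploration, and the comparison of accumulated drift with accumulated noise. Bounding regret through the logarithmic growth of the parameters is also familiar from bandits \cite{baudry,lattimore,jia}. The new ingredients are the potential of Lemma~\ref{lem:pot}, the favorable episodes of Lemma~\ref{lem:push}, and the extremal argument in Theorem~\ref{thm:main}.

Our regret bounds are pathwise and asymptotic. They cannot hold in expectation for every learning rate, since Baudry et al.\ \cite{baudry} showed that large rates can cause polynomial expected regret already with two arms.

\subsection{Changing Rewards}

Online learning offers finite-time regret bounds for MDPs whose rewards change \cite{evendar,jin}. Those bounds concern algorithms designed for that purpose, using known dynamics or regularization and importance weighting. They do not describe E-COACH. Our results concern the last iterate of the unmodified algorithm, which is never told which scheme is in use.

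\section{Conclusion}

Tabular softmax E-COACH finds a global optimum, at any constant learning rate and with logarithmic pathwise regret, whenever the trainer's feedback is coherent in the limit. Free switching among reward, policy and advantage feedback is safe for a unique acyclic target, and can fail for a cyclic one.

Three cases remain outside this analysis. We do not treat function approximation. We hold the reference policy of advantage feedback fixed within each episode, as the calculation in \cite{shah} does, and do not recompute it after every step. Finally, the trainer in Theorem~\ref{thm:trap} sees the start state before choosing a scheme, and we have not determined whether a trainer who must choose earlier can also prevent convergence.

\end{document}
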